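# Differentiable Annealed Importance Sampling and the Price of Ill-Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable annealed importance sampling (DAIS) gives a lower bound on the log marginal likelihood whose step sizes, temperatures and damping can all be learned. We determine how much such tuning can achieve in Bayesian linear regression. For dimension $d$ and condition number $\kappa$, an explicit $K$-step schedule has gap $O(d\sqrt\kappa/K)$, improving on the known $O(1/\sqrt K)$ rate. Our main result is a matching lower bound. It holds on one explicit dataset for every schedule, including schedules that are tuned to the data and use unstable steps or non-monotone temperatures. Importance weighting does not circumvent it: once $d\gtrsim\sqrt\kappa\log(\kappa/\epsilon)$, a gap of $\epsilon$ costs $\Theta(d\sqrt\kappa/\epsilon)$ gradient evaluations under the best division into particles and steps. With full momentum refreshment, the optimal gap rises to $\Theta(d\kappa/K)$. The main proof turns an accurate estimator into a polynomial that decays faster than its degree permits.

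## 1 Introduction

Annealed importance sampling (AIS) estimates a marginal likelihood by moving a particle from the prior to the posterior through a sequence of distributions [Neal, 2001]. Zhang et al. [2021] and Geffner and Domke [2021] made it differentiable by using uncorrected leapfrog transitions. The schedule of the resulting algorithm, DAIS, can be trained by maximizing the bound that it produces.

Zhang et al. analyzed DAIS in Bayesian linear regression without assuming that the transitions reach equilibrium. For equally spaced temperatures, a constant step size and full momentum refreshment, they proved that the gap is $O(1/\sqrt K)$, against $O(1/K)$ for perfect transitions. This leaves open what a *learned* schedule can do. The question is delicate because irregular schedules are powerful on quadratic problems. Chebyshev step sizes, for instance, accelerate gradient descent through steps that are individually unstable [Young, 1953].

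We answer the question up to absolute constants (Table 1). A good schedule restores the $1/K$ rate, and the unavoidable cost of imperfect transitions lies in the condition number. Momentum reduces this cost from $\kappa$ to $\sqrt\kappa$. Step sizes and temperatures cannot produce that reduction on their own, and no schedule improves on it.

| Transitions | Gap | Reference |
|---|---|---|
| Full refreshment, constant step size | $O(1/\sqrt K)$ for a fixed model | Zhang et al. [2021] |
| Full refreshment, best schedule | $\Theta(d\kappa/K)$ | Theorems 1 and 3 |
| Any refreshment, best schedule | $\Theta(d\sqrt\kappa/K)$ | Theorems 1 and 2 |
| Perfect transitions | $O(d\log^2\kappa/K)$ | Section 2.2 |

*Table 1: Worst-case gap for zero posterior mean, within the parameter ranges of the theorems. The best schedule may depend on the data.*

The lower bound cannot be obtained by hiding information from the algorithm. A Gaussian posterior is determined by $d+1$ gradient evaluations, and we let the schedule depend on the entire dataset. The obstruction is algebraic: each gradient evaluation adds at most two to the degree of a polynomial that encodes the moments of the importance weight.

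## 2 Background

Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line. Matrix norms are operator norms unless marked otherwise.

### 2.1 Differentiable Annealed Importance Sampling

Let $p_0$ be the prior, $f_\beta(\theta)=p_0(\theta)p(\mathcal D\mid\theta)^\beta$, and $\pi=\mathcal N(0,I)$. A *schedule* is any deterministic sequence
$$(\eta_k,\beta_k,\gamma_k)\in\mathbb R\times\mathbb R\times[-1,1],\qquad k=1,\dots,K.$$
We impose no sign, stability or monotonicity conditions. From independent $\theta_0\sim p_0$ and $v_0,\xi_1,\dots,\xi_K\sim\pi$, DAIS computes
$$
\begin{aligned}
\theta_{k-1/2}&=\theta_{k-1}+\tfrac{\eta_k}{2}v_{k-1}, &\qquad \hat v_k&=v_{k-1}+\eta_k\nabla\log f_{\beta_k}(\theta_{k-1/2}),\\
\theta_k&=\theta_{k-1/2}+\tfrac{\eta_k}{2}\hat v_k, & v_k&=\gamma_k\hat v_k+\sqrt{1-\gamma_k^2}\,\xi_k,
\end{aligned}
$$
and returns
$$\hat{\mathcal L}=\log f_1(\theta_K)-\log p_0(\theta_0)+\sum_{k=1}^K\log\frac{\pi(\hat v_k)}{\pi(v_{k-1})}.\tag{1}$$
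The normalized weight $W=e^{\hat{\mathcal L}}/p(\mathcal D)$ has mean one. Averaging $S$ independent weights costs $SK$ gradient evaluations and gives a lower bound on $\log p(\mathcal D)$ with gap
$$\Delta_S=-\mathbb E\log\frac{W_1+\dots+W_S}{S}.$$
In particular, $\Delta_1=\log p(\mathcal D)-\mathbb E\hat{\mathcal L}$. We also use the Bhattacharyya distance $H=-\log\mathbb E\sqrt W$. Jensen's inequality gives $\Delta_1\ge 2H\ge0$.

### 2.2 Bayesian Linear Regression

We take $\theta\sim\mathcal N(0,I_d)$ and $y\sim\mathcal N(X\theta,I)$, with
$$0\preceq\Lambda:=X^\top X\preceq\kappa I,\qquad \kappa\ge4.$$
The posterior has precision $I+\Lambda$, whose condition number is at most $1+\kappa$, and mean $\mu_{\rm pos}$. A general Gaussian prior reduces to this case when the mass matrix is a multiple of the prior precision.

In an eigenbasis of $\Lambda$, the algorithm splits into independent one-dimensional *modes* that share the schedule. Both $\Delta_1$ and $H$ are sums over modes. For eigenvalue $\lambda$, the linear part of a leapfrog step is
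$$\begin{pmatrix}a&b\\-g&a\end{pmatrix},\qquad g=\eta(1+\beta\lambda),\quad a=1-\frac{\eta g}{2},\quad b=\frac{\eta(1+a)}2,\tag{2}$$
and $a^2+bg=1$.

For comparison, consider perfect transitions with $y=0$ and $1+\kappa\beta_k=(1+\kappa)^{k/K}$. The gap is the sum of the KL divergences between consecutive distributions. Each log precision changes by at most $\log(1+\kappa)/K$ per step, so the gap is $O(d\log^2\kappa/K)$ for $K\ge\log\kappa$.

## 3 Optimal Rates for Bayesian Linear Regression

We first give the schedules and then show that they cannot be improved. All proofs are in Appendix A.

### 3.1 Recovering the $1/K$ Rate

Let $\alpha=1/2$ for partial refreshment and $\alpha=1$ for full refreshment. Put $\bar q=(1+\kappa)^{\alpha/2}$, and for $\tau\in[0,1]$ define
$$q=1+(\bar q-1)(3\tau^2-2\tau^3),\qquad 1+\kappa\beta=q^{2/\alpha},\qquad \eta=\frac{\tau(1-\tau)}{\sqrt{1+\kappa\beta}}.\tag{3}$$
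Step $k$ uses these values at $\tau_k=k/(K+1)$. We set $\gamma_k=1-\eta_k$ if $\alpha=1/2$, and $\gamma_k=0$ if $\alpha=1$.

**Theorem 1.** *If $K\ge C\kappa^\alpha$, then on every dataset with $\Lambda\preceq\kappa I$ the schedule (3) achieves*
$$\Delta_1\le C\,\big(d+\|\mu_{\rm pos}\|^2\big)\,\frac{\kappa^\alpha}{K}.$$

On a Gaussian target, a leapfrog step exactly preserves a Gaussian of slightly smaller variance. DAIS is therefore exact AIS along a modified path. Letting the step size vanish at both ends gives this path the correct endpoints, so the steps in the middle need not shrink with $K$. The temperatures are spaced to balance the speed of annealing against the relaxation rate of the slowest mode.

### 3.2 A Lower Bound for Every Schedule

Set $y=0$, and let $h(\lambda)$ be the value of $H$ for a single mode with eigenvalue $\lambda$. The random input of that mode is the standard Gaussian vector $\boldsymbol\xi=(\theta_0,v_0,\xi_1,\dots,\xi_K)$.

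**Lemma 1.** *For every schedule there is a real symmetric matrix polynomial $G(\lambda)$ such that, for $\lambda\ge0$, $G(\lambda)$ is positive definite and the weight of the mode is*
$$W=\sqrt{\det G(\lambda)}\,\exp\Big(-\tfrac12\boldsymbol\xi^\top(G(\lambda)-I)\boldsymbol\xi\Big),\qquad \det G(\lambda)=1+\lambda.$$
*For $s\ge1$ and $\zeta=s(-1+\mathrm i)$, the polynomial $P(\lambda)=\det\big((1-\zeta)I+\zeta G(\lambda)\big)$ has degree at most $2K+1$ and satisfies*
$$\Big|\log|P(\lambda)|+s\log(1+\lambda)\Big|\le Cs^2h(\lambda)\qquad(\lambda\ge0).\tag{4}$$

Formally, $P^{-1/2}$ is the moment of order $\zeta$ of the marginal likelihood estimate. The imaginary part of $\zeta$ keeps $P$ from vanishing on the real axis.

To see how the lemma is used, suppose that $h\le\epsilon$ throughout $[0,\kappa]$, and take $s=c/\epsilon$. By (4), $|P(0)|$ exceeds the maximum of $|P|$ on $[1,\kappa]$ by a factor $e^{\Omega(1/\epsilon)}$. The extremal property of Chebyshev polynomials limits this factor to $e^{O(K/\sqrt\kappa)}$. Hence $K=\Omega(\sqrt\kappa/\epsilon)$.

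A learned schedule, however, only needs to be accurate at the $d$ eigenvalues of its dataset. When $K\gg d$, the degree of $P$ says nothing about its values at $d$ points. We overcome this by using the fact that a mode carries only two numbers from one step to the next, together with a particular spectrum.

Let $m=\lfloor d/3\rfloor$, and let $u_1,\dots,u_m$ be the zeros of the Chebyshev polynomial $T_m$. The dataset $\mathcal D_{d,\kappa}$ has $y=0$ and $X=\Lambda^{1/2}$, where $\Lambda$ has the eigenvalues
$$\lambda_i=\frac{2\kappa}{\kappa+1+(\kappa-1)u_i}\in[1,\kappa],\qquad \lambda_i'=\frac{\kappa(1+u_i)}2\in[0,\kappa]\qquad(i=1,\dots,m),\tag{5}$$
together with $d-2m$ zeros.

**Theorem 2.** *Let $S,K\ge1$ and $d\ge C\sqrt\kappa\log(\kappa SK)$. Put $\Gamma=d\min\{1,\sqrt\kappa/K\}$. On $\mathcal D_{d,\kappa}$, every schedule satisfies*
$$\Delta_1\ge c\,\Gamma\qquad\text{and}\qquad\Delta_S\ge c\min\Big\{1,\frac{e^{c\Gamma}-1}{S}\Big\}.$$

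The dataset does not depend on $S$ or $K$, and the theorem covers budgets exponentially large in $d/\sqrt\kappa$. Combining it with Theorem 1 determines the cost of a tight bound.

**Corollary 1.** *Let $0<\epsilon\le c$ and $d\ge C\sqrt\kappa\log(\kappa/\epsilon)$. The smallest budget $SK$ for which some schedule achieves $\Delta_S\le\epsilon$ on $\mathcal D_{d,\kappa}$ is $\Theta(d\sqrt\kappa/\epsilon)$. A single particle attains this order.*

Conditioning and inverse accuracy thus multiply. By contrast, *sampling* a Gaussian to accuracy $\epsilon$ takes only $O(\sqrt\kappa\log(\kappa d/\epsilon))$ gradient evaluations by polynomial methods; see Chewi et al. [2023].

### 3.3 No Acceleration without Momentum

With $\gamma_k=0$, the mean of $\theta_k$ follows gradient descent with step sizes $\eta_k^2/2$. One might therefore hope to obtain the $\sqrt\kappa$ dependence from Chebyshev steps alone. Three eigenvalues suffice to rule this out.

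**Theorem 3.** *Let $d\ge3$ and $y=0$, and let $\Lambda$ have each of the eigenvalues $0,1,\kappa$ with multiplicity at least $\lfloor d/3\rfloor$. For every $K$, every schedule with $\gamma_1=\dots=\gamma_K=0$ satisfies*
$$\Delta_1\ge c\,d\min\{1,\kappa/K\}.$$

The gap is a sum of nonnegative costs, one for each refreshment and one for the final iterate. Later steps can repair the effect of an unstable step on the iterate, but they cannot recover its cost.

## 4 Related Works

The closest result is the convergence theorem of Zhang et al. [2021], whose model and estimator we use. Related differentiable bounds were developed by Caterini et al. [2018], Geffner and Domke [2021], Thin et al. [2021] and Doucet et al. [2022]. Grosse et al. [2013] studied optimal schedules under perfect transitions. More recently, Guo et al. [2025] proved complexity upper bounds for AIS that include the cost of sampling, and Nagler et al. [2026] analyzed annealed underdamped Langevin dynamics. We know of no earlier lower bound that gives the dependence on conditioning over all DAIS schedules.

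Oracle lower bounds are known for log-concave normalizing constants [Ge et al., 2020] and for Gaussian sampling [Chewi et al., 2023]. They concern an unknown target, and for Gaussians they cannot exceed $d+1$. The polynomial method for first-order optimization goes back to Nemirovski and Yudin [1983]; see Arjevani and Shamir [2016] for algorithms with prescribed coefficients. There the polynomial is the iterate. Applying the method to a high-order moment of the weight is what yields $1/\epsilon$ in place of $\log(1/\epsilon)$. Our passage to several particles is an elementary relative of the sample-size bounds of Chatterjee and Diaconis [2018].

The upper bound combines established ideas: the modified energy conserved by leapfrog [Hairer et al., 2006], a Lyapunov function with a cross term [Villani, 2009], and protocols that account for relaxation times [Sivak and Crooks, 2012]. For $\alpha=1/2$, the fourth power in (3) resembles the power schedules of Friel and Pettitt [2008].

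## 5 Conclusion

In Bayesian linear regression, the worst-case gap of optimally tuned DAIS is of order $d\sqrt\kappa/K$ with momentum and $d\kappa/K$ without it. A schedule that knows only $\kappa$ and $K$ attains these rates. In the worst case, learning the schedule gains at most a constant factor, and independent particles do not reduce the budget below order $d\sqrt\kappa/\epsilon$. The lower bounds concern annealing from the prior with scalar parameters. They do not cover learned anisotropic mass matrices or initial distributions, or neural reverse kernels.

## References

- Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016.
- A. Caterini, A. Doucet and D. Sejdinovic. Hamiltonian variational auto-encoder. *NeurIPS*, 2018.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
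- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- A. Doucet, W. Grathwohl, A. Matthews and H. Strathmann. Score-based diffusion meets annealed importance sampling. *NeurIPS*, 2022.
- N. Friel and A. Pettitt. Marginal likelihood estimation via power posteriors. *J. R. Stat. Soc. B*, 2008.
- R. Ge, H. Lee and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *STOC*, 2020.
- T. Geffner and J. Domke. MCMC variational inference via uncorrected Hamiltonian annealing. *NeurIPS*, 2021.
- R. Grosse, C. Maddison and R. Salakhutdinov. Annealing between distributions by averaging moments. *NeurIPS*, 2013.
- W. Guo, M. Tao and Y. Chen. Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. arXiv:2502.04575, 2025.
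- E. Hairer, C. Lubich and G. Wanner. *Geometric Numerical Integration*. Springer, 2006.
- L. Nagler, A. Falk and A. Habring. Annealed underdamped Langevin dynamics. arXiv:2609.32446, 2026.
- R. Neal. Annealed importance sampling. *Stat. Comput.*, 2001.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- D. Sivak and G. Crooks. Thermodynamic metrics and optimal paths. *Phys. Rev. Lett.*, 2012.
- A. Thin, N. Kotelevskii, A. Doucet, A. Durmus, E. Moulines and M. Panov. Monte Carlo variational auto-encoders. *ICML*, 2021.
- C. Villani. *Hypocoercivity*. Mem. Amer. Math. Soc., 2009.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 1953.
- G. Zhang, K. Hsu, J. Li, C. Finn and R. Grosse. Differentiable annealed importance sampling and the perils of gradient noise. *NeurIPS*, 2021. arXiv:2107.10211.

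## A Proofs

### A.1 Proof of Theorem 1

Fix a mode with eigenvalue $\lambda$ and posterior mean $\mu_*$. It suffices to bound its gap by $C(1+\mu_*^2)\kappa^\alpha/K$.

**The modified path.** As functions of $\tau$, define $\chi=\tau(1-\tau)$ and
$$\omega=\sqrt{1+\beta\lambda},\qquad \mu=\frac{\beta(1+\lambda)\mu_*}{\omega^2},\qquad \varsigma^2=\frac1{\omega^2}-\frac{\eta^2}4,\qquad U(\theta,v)=\frac{(\theta-\mu)^2}{2\varsigma^2}+\frac{v^2}2+\log\varsigma.$$
A subscript $k\in\{0,\dots,K+1\}$ on these functions denotes evaluation at $\tau_k$. Since $\eta\omega\le\chi\le1/4$, we have $\omega^2\varsigma^2\in[63/64,1]$.

By (2), in the coordinates $((\theta-\mu)/\varsigma,\,v)$ the leapfrog step is the rotation
$$O_\psi=\begin{pmatrix}\cos\psi&\sin\psi\\-\sin\psi&\cos\psi\end{pmatrix},\qquad\cos\psi=1-\frac{\eta^2\omega^2}2,\quad\sin\psi=\eta\omega^2\varsigma.$$
It therefore conserves $U$, so $\frac12(\hat v_k^2-v_k^2)=U_k(\theta_{k-1},v_{k-1})-U_k(\theta_k,v_k)$. Up to a common constant, $U_0$ and $U_{K+1}$ are the negative log densities of the prior and of the posterior, each paired with $\pi$.

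Put
$$x_k=\frac{\theta_k-\mu_k}{\varsigma_k},\qquad \delta_k=\log\frac{\varsigma_{k-1}}{\varsigma_k},\qquad \nu_k=\frac{\mu_{k-1}-\mu_k}{\varsigma_k}.$$
Then (1) becomes
$$-\log W=\sum_{k=1}^{K+1}(U_k-U_{k-1})(\theta_{k-1},v_{k-1})=\sum_{k=1}^{K+1}\Big[\tfrac12(e^{\delta_k}x_{k-1}+\nu_k)^2-\tfrac12x_{k-1}^2-\delta_k\Big].\tag{6}$$

**The speed of annealing.** Primes denote derivatives in $\tau$. Let $\ell=(\log(1+\kappa\beta))'$, so that $0\le\ell\le24\chi\bar q/q$. Both $\lambda/(1+\beta\lambda)$ and $(1+\lambda)/(1+\beta\lambda)$ are nondecreasing in $\lambda$. Hence
$$0\le(\log\omega^2)'\le\ell,\qquad\frac{|\mu'|}\varsigma\le\frac{2|\mu_*|(1+\lambda)\beta'}{\omega^3}\le4|\mu_*|\ell.$$
Differentiating $\omega^2\varsigma^2=1-\chi^2\omega^2/(4(1+\kappa\beta))$ also gives $|(\log\varsigma)'|\le C\chi\bar q/q$.

On $[\tau_{k-1},\tau_{k+1}]$ we have $\chi\le2\chi_k$. We also have $q\ge q_k/2$ there, because $K\ge C\bar q$. Set
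$$\rho_k=\frac{C\chi_k\bar q}{q_kK},\qquad r_k=\eta_k^{2\alpha}=\frac{\chi_k^{2\alpha}}{q_k^2}\qquad(1\le k\le K),$$
and $(\rho_{K+1},r_{K+1})=(\rho_K,r_K)$. Then
$$|\delta_k|\le\rho_k,\qquad|\nu_k|\le|\mu_*|\rho_k,\qquad J:=\sum_{k=1}^{K+1}\frac{\rho_k^2}{r_k}\le\frac{C\kappa^\alpha}K\le1.\tag{7}$$

**Relaxation.** Let $A_k=\operatorname{diag}(1,\gamma_k)O_{\psi_k}$, $R_k=\operatorname{diag}(e^{\delta_k},1)$, $B_k=A_kR_k$, and $t_k=r_1+\dots+r_k$. We claim that
$$\|B_k\cdots B_{j+1}\|\le Ce^{-c(t_k-t_j)}\qquad(0\le j\le k\le K).\tag{8}$$
It suffices to prove this with an extra factor $\exp(C\sum_{j<i\le k}\rho_i)$. Indeed, $\rho_i\le c'r_i+\rho_i^2/(c'r_i)$ for any $c'>0$, and $J\le1$.

If $\alpha=1$, then $B_i$ has bounded norm and maps into the first coordinate axis. It multiplies that axis by $e^{\delta_i}\cos\psi_i\in[0,e^{\rho_i-r_i/2}]$, which proves the claim.

If $\alpha=1/2$, let $V(x,v)=x^2+v^2+xv/(2\omega)$. This lies between $\frac34(x^2+v^2)$ and $\frac54(x^2+v^2)$. Writing $(\hat x,\hat v)$ for the image of $(x,v)$ under $O_\psi$, we compute
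$$V(x,v)-V(\hat x,\gamma\hat v)=(1-\gamma^2)\hat v^2+\frac{\sin\psi\cos\psi}{2\omega}(\hat x^2-\hat v^2)+\frac{\eta-2\sin^2\psi}{2\omega}\,\hat x\hat v.$$
Here $1-\gamma^2\ge\eta$, $\ \sin\psi\cos\psi/\omega\in[0.9\eta,\eta]$, and $|\eta-2\sin^2\psi|/\omega\le\eta$. The right side is thus at least $\eta(\hat x^2+\hat v^2)/5$.

So $A_i$ contracts $V_i$ by a factor $1-cr_i$, while $R_i$ expands it by at most $1+C\rho_i$. Since $\omega_i$ is nondecreasing, $V_i\le(1+\omega_{i-1}^{-1}-\omega_i^{-1})V_{i-1}$. The product of these last factors is at most $e$. This proves (8).

**Summation.** Let $(x_k,v_k)$ have mean $\mathbf m_k$ and covariance $I+Y_k$. Then $\mathbf m_0=0$, $Y_0=0$, and
$$\mathbf m_k=B_k\mathbf m_{k-1}+\nu_kA_ke_1,\qquad Y_k=B_kY_{k-1}B_k^\top+A_k(R_k^2-I)A_k^\top.$$
By (7) and (8), $\|Y_k\|\le CL_k$ and $\|\mathbf m_k\|\le C|\mu_*|L_k$, where $L_k=\sum_{j\le k}\rho_je^{-c(t_k-t_j)}$.

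Comparison with an integral gives $\sum_jr_je^{-c|t_k-t_j|}\le C$ for every $k$. The Cauchy–Schwarz inequality then gives $L_k^2\le CJ\le C$. Similarly, $2\rho_j\rho_k\le\rho_j^2r_k/r_j+\rho_k^2r_j/r_k$ gives $\sum_k\rho_kL_{k-1}\le CJ$.

The $k$th term of (6) has expectation at most $C(1+\mu_*^2)(\rho_k^2+\rho_kL_{k-1})$. The gap of the mode is therefore at most $C(1+\mu_*^2)J$, as required. ∎

### A.2 Proof of Lemma 1

Define $\xi_k'=\gamma_k\xi_k-\sqrt{1-\gamma_k^2}\,\hat v_k$, so that $(\hat v_k,\xi_k)\mapsto(v_k,\xi_k')$ is a rotation. Let $F(\lambda)$ be the matrix of the linear map
$$\boldsymbol\xi\mapsto(\theta_K,v_K,\xi_1',\dots,\xi_K').$$
It is a product of shears and rotations, so $\det F=1$. Put $G=F^\top(I+\lambda e_1e_1^\top)F$. Substituting $\hat v_k^2=v_k^2+\xi_k'^2-\xi_k^2$ into (1) gives the stated formula for $W$. If $G$ has eigenvalues $e^{x_j}$, Gaussian integration yields
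$$-\mathbb E\log W=\frac12\sum_j(e^{x_j}-1-x_j),\qquad h(\lambda)=\frac12\sum_j\log\cosh\frac{x_j}2.\tag{9}$$

**Degree.** The matrix $G$ is a product of constant matrices and of $2K+1$ matrices of the form $I+\lambda N$ with $\operatorname{rank}N\le1$. Every minor of such a factor is affine in $\lambda$. By the Cauchy–Binet formula, every minor of $G$ has degree at most $2K+1$. The same holds for $P$, which is a linear combination of principal minors of $G$.

**Size.** For real $u$,
$$|1+\zeta u|^2=1-2su+2s^2u^2\ge\tfrac12.\tag{10}$$
We claim that, for real $x$,
$$\big|\log|1+\zeta(e^x-1)|+sx\big|\le Cs^2\min\{x^2,|x|\}.\tag{11}$$
For $|x|\le1/(4s)$, this follows by Taylor expansion. Otherwise, (10) and Bernoulli's inequality give
$$2^{-1/2}\le|1+\zeta(e^x-1)|\le1+\sqrt2s(e^{|x|}-1)\le e^{\sqrt2s|x|}.$$
The left side of (11) is then at most $Cs|x|$, and $s|x|\le4s^2\min\{x^2,|x|\}$ in this range.

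Now sum (11) over the $x_j$. Since $\sum_jx_j=\log(1+\lambda)$ and $\min\{x^2,|x|\}\le C\log\cosh(x/2)$, we obtain (4). ∎

### A.3 Proofs of Theorem 2 and Corollary 1

We need three more lemmas. The first is a discrete form of the classical Bernstein–Walsh inequality for the points $\lambda_i$ in (5).

**Lemma 2.** *Let $Q$ be a complex polynomial of degree at most $D$, with $Q(0)\ne0$. Suppose its zeros are at distance at least $\delta\in(0,1]$ from every $\lambda_i$. Then*
$$\log|Q(0)|\le\frac1m\sum_{i=1}^m\log|Q(\lambda_i)|+D\Big(\frac4{\sqrt\kappa}+\frac{\log(\kappa^2/\delta)}m\Big).$$

*Proof.* Let $\phi(z)=(2\kappa/z-\kappa-1)/(\kappa-1)$, so that $\phi(\lambda_i)=u_i$. Factoring $T_m$ gives
$$\prod_i\Big(1-\frac{\lambda_i}z\Big)=\frac{T_m(\phi(z))}{T_m(\phi(\infty))},\qquad|T_m(\phi(\infty))|\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^m\le e^{4m/\sqrt\kappa}.$$
Since $|T_m'(u_i)|\ge m$, the partial fraction expansion of $1/T_m$ shows that $|T_m(u)|\ge\min_i|u-u_i|$ for all complex $u$. If $z$ is a zero of $Q$, then
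$$|\phi(z)-u_i|\ge\frac{2|z-\lambda_i|}{\kappa(\kappa+|z-\lambda_i|)}\ge\frac\delta{\kappa^2}.$$
Therefore $\prod_i|z-\lambda_i|\ge|z|^m(\delta/\kappa^2)e^{-4m/\sqrt\kappa}$. Take logarithms, divide by $m$, and sum over the zeros of $Q$. ∎

**Lemma 3.** *Consider $\mathcal D_{d,\kappa}$ with $d\ge18$, and let $M\ge1$. Suppose that $\|G(\lambda)\|\le M$ at every eigenvalue of $\Lambda$, and that $m\ge\sqrt\kappa\log(MKd)$. Then $H\ge c\,\Gamma$.*

*Proof.* Let $s\ge1$, and take $\zeta$ and $P$ from Lemma 1. We replace $P$ by a polynomial of similar size whose zeros avoid the $\lambda_i$.

**Step 1: cutting the trajectory.** Put $n=\lfloor m/2\rfloor-1\ge m/4$. Modify the linear map $F$ by resetting $(\theta,v)$ to zero after each step $k<K$ that is a multiple of $n$. Call the result $\tilde F$, and define
$$\tilde G=\tilde F^\top(I+\lambda e_1e_1^\top)\tilde F,\qquad\tilde P=\det\big((1-\zeta)I+\zeta\tilde G\big).$$
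The resets are constant matrices, so the argument in A.2 gives $\deg\tilde P\le2K+1$.

The resets divide the trajectory into segments of at most $n$ steps. Under $\tilde F$, the outputs of a segment depend only on the inputs of that segment. They depend on those inputs exactly as they do under $F$ when all other inputs vanish. After its rows are reordered, $\tilde F$ is thus a direct sum of submatrices of $F$, each of degree at most $n$. The direct sum structure persists when the row of $\theta_K$ is scaled by $\sqrt{1+\lambda}$. Consequently,
$$\deg\tilde G\le2n+1<m,\qquad 0\preceq\tilde G(\lambda)\preceq MI\ \text{ at every eigenvalue of }\Lambda.\tag{12}$$

**Step 2: the cuts change the determinant little.** Fix an eigenvalue $\lambda$ of $\Lambda$. The maps $F$ and $\tilde F$ agree on the inputs for which the state already vanishes at every cut. These inputs form a subspace of codimension at most $2K/n\le8K/m$. By the min–max principle, the eigenvalue counting functions of $G$ and $\tilde G$ differ by at most $8K/m$.

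By (10), the function $u\mapsto\log|1+\zeta(u-1)|$ has at most two monotone pieces on $[0,M]$, and total variation at most $2\log(4sM)$ there. Integration by parts against the difference of the counting functions gives
$$\Big|\log|P(\lambda)|-\log|\tilde P(\lambda)|\Big|\le\frac{16K}m\log(4sM).\tag{13}$$

**Step 3: zero-free discs.** By (12), we can write $\tilde G(z)=\sum_{j<m}E_jT_j(2z/\kappa-1)$. The points $\lambda_i'$ are the Chebyshev nodes of $[0,\kappa]$, so discrete orthogonality and (12) give $\|E_j\|\le2M$.

Iterating Markov's inequality gives $|T_j^{(l)}|\le m^{2l}$ on $[-1,1]$. A Taylor expansion then shows that
$$\|\tilde G(z)-\tilde G(\lambda_i)\|\le4Mm^3|z-\lambda_i|\qquad(z\in\mathbb C,\ |z-\lambda_i|\le m^{-2}).$$
For real $\lambda$, the matrix $(1-\zeta)I+\zeta\tilde G(\lambda)$ is normal. By (10), its singular values are at least $2^{-1/2}$. Hence $\tilde P(0)\neq0$, and $\tilde P$ has no zero within $\delta=(10sMm^3)^{-1}$ of any $\lambda_i$.

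**Step 4: comparison.** Apply Lemma 2 to $\tilde P$, and use (13) and $\kappa\le m^2$. This gives
$$\log|P(0)|-\frac1m\sum_i\log|P(\lambda_i)|\le\frac{CK}{\sqrt\kappa}+\frac{CK}m\log(sMd).$$
We have $\lambda_i\ge1$ and $H\ge mh(0)+\sum_ih(\lambda_i)$. By (4), the left side is therefore at least $s\log2-Cs^2H/m$.

Take $s=A\max\{1,K/\sqrt\kappa\}$ with $A\ge1$, so that $s\le AK$. By the assumption on $m$, the right side is at most $C(1+\log A)s/A$. For a large absolute constant $A$, this is at most $\frac12s\log2$. It follows that $H\ge cm/s\ge c\,\Gamma$. ∎

**Lemma 4.** *Let $W>0$ have mean one and an integrable logarithm. Then*
$$\Delta_S\ge2H-\log S\qquad\text{and}\qquad\Delta_S\ge c\min\{1,(e^H-1)/S\}.$$

*Proof.* Let $\bar W$ be the average of the $S$ weights. Subadditivity of the square root gives $\mathbb E\sqrt{\bar W}\le\sqrt S\,e^{-H}$. Jensen's inequality gives the first claim.

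For the second, Frullani's integral yields
$$\Delta_S=\int_0^\infty e^{-u}\Big[\big(\mathbb Ee^{-u(W-1)/S}\big)^S-1\Big]\frac{du}u.$$
The integrand is nonnegative by Jensen's inequality. Restrict the integral to $[1,2]$, and use $e^{-x}\ge1-x+c\min\{x^2,|x|\}$ and Bernoulli's inequality. We obtain
$$\Delta_S\ge\frac{c\,\Psi}S,\qquad\Psi=\mathbb E\min\{(W-1)^2,\,S|W-1|\}.$$
Now $\Psi\ge\mathbb E(\sqrt W-1)^2=2(1-e^{-H})$, which suffices when $H\le2$.

If $H>2$, then $\mathbb E[W;\,W\le e^H]\le e^{H/2}\,\mathbb E\sqrt W\le1/2$. On the event $W>e^H$, the minimum defining $\Psi$ is at least $\frac W4\min\{e^H,S\}$. Hence $\Psi\ge\frac18\min\{e^H,S\}$. ∎

**Proof of Theorem 2.** For the first inequality we may assume $\Delta_1\le d$. Then (9) gives $\|G(\lambda)\|\le6d$ at every eigenvalue of $\Lambda$.

For the second we may assume $\Delta_S\le1$. Then Lemma 4 gives $2H\le1+\log S$, and (9) gives $\|G(\lambda)\|\le4e^{4H}\le30S^2$.

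In both cases, $d\ge C\sqrt\kappa\log(\kappa SK)$ implies the hypotheses of Lemma 3 when $C$ is large, because $\log d=\log(d/\sqrt\kappa)+\frac12\log\kappa$. Thus $H\ge c\,\Gamma$. The two claims follow from $\Delta_1\ge2H$ and from Lemma 4, respectively. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1 with $S=1$ and $\alpha=1/2$.

For the lower bound, suppose that $\Delta_S\le\epsilon$. We may assume $SK\le d\sqrt\kappa/\epsilon$, and then the dimension condition of Theorem 2 holds. For $\epsilon$ below a small constant, that theorem gives $S\ge c(e^{c\Gamma}-1)/\epsilon$. If $K\ge\sqrt\kappa$, this implies $SK\ge cd\sqrt\kappa/\epsilon$. Otherwise $\Gamma=d$, and $S\ge cd^2/\epsilon\ge cd\sqrt\kappa/\epsilon$. ∎

### A.4 Proof of Theorem 3

**Decomposing the gap.** Fix a mode, and let $\sigma_k>0$ be the standard deviation of $\theta_k$. Under full refreshment, $v_{k-1}$ is standard normal and independent of $\theta_{k-1}$. With $a,b,g$ as in (2) for step $k$, put
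$$N_k=\begin{pmatrix}a\sigma_{k-1}/\sigma_k&b/\sigma_k\\-g\sigma_{k-1}&a\end{pmatrix},\qquad\mathcal E_k(\lambda)=\tfrac12\|N_k\|_F^2-1-\log\det N_k.$$
The rows of $N_k$ have squared norms $1$ and $\mathbb E\hat v_k^2$, and $\det N_k=\sigma_{k-1}/\sigma_k$. By (1), the gap of the mode is
$$\sum_{k=1}^K\mathcal E_k(\lambda)+\tfrac12(z-1-\log z),\qquad z=(1+\lambda)\sigma_K^2.\tag{14}$$
Applying $\frac12(x^2-1)-\log x\ge\frac12(x-1)^2$ to the singular values of $N_k$ shows that $\mathcal E_k(\lambda)\ge0$. It also shows that $N_k$ is within Frobenius distance $\sqrt{2\mathcal E_k(\lambda)}$ of a rotation.

Let $\mathcal E_k=\mathcal E_k(0)+\mathcal E_k(1)+\mathcal E_k(\kappa)$, and let $\mathcal E$ be the sum of the gaps of these three modes. It suffices to prove $\mathcal E\ge c\min\{1,\kappa/K\}$, so we may assume that $\mathcal E$ is below a small absolute constant.

Write $u=b/\sigma_{k-1}$ and $w=g\sigma_{k-1}$. In each of the three modes, closeness to a rotation and the identity $a^2+bg=1$ give
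$$|a|,|u|,|w|\le2,\qquad|u-w|\le C\sqrt{\mathcal E_k},\qquad uw=1-a^2,\qquad\frac{\sigma_k^2}{\sigma_{k-1}^2}=1+u(u-w).\tag{15}$$

**Separating the two slow modes.** Subscripts $0$ and $1$ on $a,b,g,u,w$ now indicate the eigenvalue. Put
$$D_k=\log\frac{\sigma_k^2(0)}{\sigma_k^2(1)},\qquad\Pi_k=\max\{|u_0|,|u_1|\}.$$
Then $D_0=0$. Since $\mathcal E$ is small, (14) gives $D_K\ge0.6$, and (15) gives
$$|D_k-D_{k-1}|\le C\,\Pi_k\sqrt{\mathcal E_k}\le0.1.\tag{16}$$
The steps with $D_{k-1}\in[0.2,0.6]$ therefore have absolute increments summing to at least $0.3$.

Consider such a step. The entry $a$ is affine in $\lambda$ and bounded by $2$ in absolute value at $0$ and at $\kappa$. Hence $|a_0-a_1|\le4/\kappa$. With $R=e^{D_{k-1}/2}$, equations (2) and (15) give
$$Ru_0w_1-R^{-1}u_1w_0=b_0g_1-b_1g_0=2(a_0-a_1),\qquad u_0w_0-u_1w_1=a_1^2-a_0^2.$$
Replacing each $w$ by the corresponding $u$ changes the left sides by $O(\Pi_k\sqrt{\mathcal E_k})$. Since $R-R^{-1}\ge0.2$, we obtain
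$$\Pi_k^2\le|u_0u_1|+|u_0^2-u_1^2|\le C\big(\kappa^{-1}+\Pi_k\sqrt{\mathcal E_k}\big).$$
Thus $\Pi_k\le C(\kappa^{-1/2}+\sqrt{\mathcal E_k})$.

Summing (16) over these steps and applying the Cauchy–Schwarz inequality gives
$$0.3\le C\big(\sqrt{K\mathcal E/\kappa}+\mathcal E\big).$$
As $\mathcal E$ is small, $\mathcal E\ge c\kappa/K$. Finally, $\Delta_1\ge\lfloor d/3\rfloor\,\mathcal E$. ∎
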